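# A Short Proof of the Regret Bound for Heavy-tailed Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of maximizing a function of bounded RKHS norm from payoffs that have only a bounded $(1+\alpha)$-th moment, $\alpha\in(0,1]$. The main result of Chowdhury and Gopalan (2019) is that regret $\tilde O(\gamma_TT^{\frac1{1+\alpha}})$ is attainable, where $\gamma_T$ is the maximum information gain. We give a short, self-contained proof under the same hypotheses and with smaller logarithmic factors. It uses one scalar supermartingale and needs no kernel approximation or union bound. The algorithm is also simpler than theirs: it is GP-UCB with each payoff truncated once, on arrival. Two examples explain why we do not keep the original algorithm.

## 1 Introduction

Bayesian optimization maximizes an unknown function by fitting a Gaussian process (GP) to noisy evaluations and letting the fit choose the next query. The classical guarantees for GP-UCB [1] require light-tailed noise. Bandits whose payoffs have only a $(1+\alpha)$-th moment were studied by Bubeck et al. [2] for finitely many arms, and by Shao et al. [3] for linear models.

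Chowdhury and Gopalan [4] brought this model to reproducing kernel Hilbert spaces (RKHS). Their main result gives regret $\tilde O(\gamma_TT^{\frac1{1+\alpha}})$, which for the squared exponential (SE) kernel matches their lower bound up to logarithms. Their algorithm, ATA-GP-UCB, embeds the kernel in finite dimension and truncates every past payoff again in each coordinate and each round. Its analysis combines approximation theorems for Fourier features [5] or Nyström sampling [6], perturbation bounds for the posterior, and a Bernstein inequality for each coordinate and round. In their reply to the referees [7], they suggested that a suitable self-normalized Bernstein inequality might make the embedding unnecessary.

This paper carries out that suggestion. Our contributions are the following.

- We prove both of their regret bounds [4, Theorems 3 and 4] by one argument, for GP-UCB with a single truncation per payoff. The only concentration tool it imports is Ville's maximal inequality.
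- When an upper bound on $\gamma_T$ is used to set the truncation level, the same argument lowers the power of $\gamma_T$ from $1$ to $\frac{1+3\alpha}{2(1+\alpha)}$.
- We identify two problems with ATA-GP-UCB. Its concentration lemma fails for general adaptive queries, and its Nyström regret bound, as printed, fails for small regularization. Our proof does not depend on these examples.

**Related work.** The closest algorithm is that of Xue et al. [8], and the truncation rule we use is essentially theirs. They apply it in finite dimension, inside an online Newton step analyzed by induction. Other approaches use median of means on an approximate kernel [9], weighted Huber regression [10, 11], or experimental design with phased elimination [12].

Tracking a self-normalized norm one round at a time goes back to Dani et al. [13]. Bernstein versions appear in [14, 15], and [15] bounds the product of noise and leverage, as we do. Dimension-free inequalities for bounded or light-tailed noise are given in [16–19]. The closest is by Martinez-Taboada et al. [18], who build on the $\cosh$ inequality of Pinelis [20]. Their method could also be combined with the truncation rule of [8]. We borrow the idea of exponentiating a smoothed norm, but concavity of the square root replaces Pinelis's theorem. We also keep a negative term in the recursion to absorb the variance, a device familiar from online Newton analyses. Our treatment of the truncation bias follows the analysis of the warm-up algorithm in [4].

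## 2 Problem formulation

In round $t$ the learner picks $x_t\in\mathcal X$ and receives a payoff $y_t$. Let $\mathcal F_{t-1}=\sigma(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$, and write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. Whatever the queries, the payoffs satisfy
$$\mathbb E_{t-1}[y_t]=f(x_t),\qquad \mathbb E_{t-1}|y_t|^{1+\alpha}\le v,$$
where $\alpha\in(0,1]$ and $v>0$ are known and $f$ is unknown. This includes the i.i.d. noise model of [4]. The regret is $R_T=\sum_{t\le T}(f(x^\star)-f(x_t))$, where $x^\star$ maximizes $f$. As usual, maxima are assumed to be attained and selected measurably.

**Regularity assumptions:** The function $f$ lies in the RKHS $\mathcal H$ of a kernel $k$ with $k(x,x)\le1$, and $\|f\|_{\mathcal H}\le B$. Fix $\lambda>0$. Let $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $k_t(x)=[k(x_i,x)]_{i\le t}$, and put
$$\sigma_t^2(x)=k(x,x)-k_t(x)^T(K_t+\lambda I)^{-1}k_t(x),\qquad \Gamma_t=\ln\det(I+\lambda^{-1}K_t),$$
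with $\sigma_0^2(x)=k(x,x)$ and $\Gamma_0=0$. The maximum information gain $\gamma_T$ is the supremum of $\Gamma_T/2$ over all query sequences.

**The bounds to be proved:** Theorem 4 of [4] asserts that, with probability at least $1-\delta$,
$$R_T=O\Big(B\sqrt{T\gamma_T}+v^{\frac1{1+\alpha}}\Big(\ln\frac{\gamma_TT\ln(T/\delta)}{\delta}\Big)^{\frac\alpha{1+\alpha}}\sqrt{\ln(T/\delta)}\;\gamma_TT^{\frac1{1+\alpha}}\Big).\tag{1}$$
Here we have dropped factors, all at least one, that depend on the Nyström accuracy. For the SE kernel on $[0,1]^d$, Theorem 3 of [4] asserts that
$$R_T=O\Big(B\sqrt{T(\ln T)^{d+1}}+v^{\frac1{1+\alpha}}\Big(\ln\frac{T(\ln T)^d}{\delta}\Big)^{\frac\alpha{1+\alpha}}(\ln T)^{d+\frac12}\,T^{\frac1{1+\alpha}}\Big).\tag{2}$$
Hidden constants depend only on $\lambda$, and in (2) also on $d$ and the length scale.

## 3 An algorithm without kernel approximation

A large payoff does harm only in proportion to the influence of its query on the fit. That influence is measured by the leverage score $w_t^2$ defined below, which is known before the payoff arrives. We therefore truncate according to the size of $w_t|y_t|$.

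> **Algorithm 1: Leverage-Truncated GP-UCB (LT-GP-UCB)**
>
> **Input:** $\lambda>0$, a level $b>0$, and widths $\{\beta_t\}_{t\ge1}$. Set $\hat\mu_0=0$.
>
> For $t=1,2,\dots$:
> 1. Play $x_t\in\arg\max_x\ \hat\mu_{t-1}(x)+\beta_t\sigma_{t-1}(x)$ and observe $y_t$.
> 2. Set $w_t=\sigma_{t-1}(x_t)\big/\sqrt{\lambda+\sigma_{t-1}^2(x_t)}$ and $\hat y_t=y_t\mathbb 1\{w_t|y_t|\le b\}$.
> 3. Set $\hat\mu_t(x)=k_t(x)^T(K_t+\lambda I)^{-1}[\hat y_1,\dots,\hat y_t]^T$.

**Cumulative regret of LT-GP-UCB:** Fix $\delta\in(0,1]$ and write $L=\ln(e/\delta)$. The first result holds for every truncation level and every way of choosing the queries.

**Lemma 1 (Confidence sets of LT-GP-UCB).** *Under the assumptions of Section 2, let $b>0$ and*
$$\beta_{t+1}=B+\frac1{\sqrt\lambda}\Big(3bL+4b\sqrt{\Gamma_t}+2vb^{-\alpha}\,\Gamma_t^{\frac\alpha2}\,t^{\frac{1-\alpha}2}\Big).$$
*With probability at least $1-\delta$, for all $t\ge0$ and $x\in\mathcal X$,*
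$$|\hat\mu_t(x)-f(x)|\le\beta_{t+1}\sigma_t(x).$$

The regret bound then follows by choosing $b$. Both proofs are in Appendix B.

**Theorem 1 (Regret bound for LT-GP-UCB).** *Under the assumptions of Section 2, run LT-GP-UCB with the widths of Lemma 1. Each of the following holds with probability at least $1-\delta$.*

*(i) If $b=(v/L)^{\frac1{1+\alpha}}T^{\frac{1-\alpha}{2(1+\alpha)}}$, then*
$$R_T=O\Big(B\sqrt{T\gamma_T}+v^{\frac1{1+\alpha}}L^{\frac\alpha{1+\alpha}}\,\gamma_T\,T^{\frac1{1+\alpha}}\Big).$$

*(ii) If $\bar\gamma>0$ is an upper bound on $\gamma_T$ and $b^{1+\alpha}=v\,\bar\gamma^{\frac\alpha2}\,T^{\frac{1-\alpha}2}/(L+\sqrt{\bar\gamma})$, then*
$$R_T=O\Big(B\sqrt{T\gamma_T}+v^{\frac1{1+\alpha}}\big(\bar\gamma+L\sqrt{\bar\gamma}\big)^{\frac\alpha{1+\alpha}}\sqrt{\gamma_T}\;T^{\frac1{1+\alpha}}\Big).$$

***Remark 1.*** Part (i) implies (1), since $L^{\frac\alpha{1+\alpha}}\le\sqrt{\ln(T/\delta)}$ for $T\ge3$. It needs no input that ATA-GP-UCB does not need. In particular, it does not need $\gamma_T$.

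***Remark 2.*** Part (ii) implies (2). For the SE kernel on $[0,1]^d$ we may take $\bar\gamma=O((\ln T)^{d+1})$ [1, Theorem 5]. Then $\bar\gamma+L\sqrt{\bar\gamma}=O((\ln T)^d\ln(T/\delta))$. The logarithmic factor in the second term is therefore at most of order
$$(\ln(T/\delta))^{\frac\alpha{1+\alpha}}\,(\ln T)^{\frac{d+1}2+\frac{d\alpha}{1+\alpha}},$$
and the last exponent is at most $d+\frac12$.

***Remark 3.*** With $\bar\gamma=\gamma_T\ge1$, part (ii) gives $\tilde O\big(\gamma_T^{\frac{1+3\alpha}{2(1+\alpha)}}T^{\frac1{1+\alpha}}\big)$. For the linear kernel, this is the dependence on dimension that Tajdini et al. [12] obtain by phased elimination.

**Computational complexity of LT-GP-UCB:** Truncation adds constant time per round to exact GP-UCB. The savings in running time that kernel approximation brings in [4] are not retained.

**Conclusion:** The regret rates of [4] are attained by ordinary GP-UCB once payoffs are truncated according to their leverage. Our guarantee is for this algorithm, and not for ATA-GP-UCB, for the reasons given in Appendix C. We leave open whether ATA-GP-UCB itself satisfies (1) and (2) when, say, $\lambda=1$.

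# Appendix

## A Preliminaries

Ville's inequality [21] states that a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P[\exists t:M_t>1/\delta]\le\delta$.

We also need the usual feature-space form of the posterior. Let $\phi(x)=k(x,\cdot)$ and $\phi_t=\phi(x_t)$. Define $\Phi_th=[h(x_\tau)]_{\tau\le t}$ for $h\in\mathcal H$, and $V_t=\lambda I+\Phi_t^T\Phi_t$. Writing $\|h\|_V^2=\langle h,Vh\rangle$, we have
$$\|h\|_{V_t}^2=\lambda\|h\|_{\mathcal H}^2+\sum_{\tau\le t}h(x_\tau)^2.\tag{3}$$
The identity $V_t^{-1}\Phi_t^T=\Phi_t^T(K_t+\lambda I)^{-1}$ gives
$$\hat\mu_t=V_t^{-1}\sum_{\tau\le t}\hat y_\tau\phi_\tau,\qquad\sigma_t^2(x)=\lambda\|\phi(x)\|^2_{V_t^{-1}}.\tag{4}$$
Put $u=\sigma_{t-1}^2(x_t)/\lambda$, so that $w_t^2=u/(1+u)$. Then $V_tV_{t-1}^{-1}\phi_t=(1+u)\phi_t$, and the Schur complement formula gives $\Gamma_t-\Gamma_{t-1}=\ln(1+u)\ge w_t^2$. Hence
$$w_t=\|\phi_t\|_{V_t^{-1}},\qquad\sum_{\tau\le t}w_\tau^2\le\Gamma_t.\tag{5}$$

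## B Analysis of LT-GP-UCB

### B.1 A self-normalized inequality

**Lemma 2 (Martingale control).** *Let $\xi_t$ be $\mathcal F_t$-measurable and $c_t\in[0,\infty)$ be $\mathcal F_{t-1}$-measurable, with*
$$\mathbb E_{t-1}[\xi_t]=0,\qquad w_t|\xi_t|\le1,\qquad w_t\,\mathbb E_{t-1}[\xi_t^2]\le c_t.$$
*Let $S_t=\sum_{\tau\le t}\xi_\tau\phi_\tau$. With probability at least $1-\delta$, for all $t\ge0$,*
$$\|S_t\|_{V_t^{-1}}\le\frac32L+2\Big(\sum_{\tau\le t}(w_\tau+c_\tau)^2\Big)^{1/2}.$$

**Proof.** Define
$$Q_t=\|S_t\|^2_{V_t^{-1}},\qquad\Delta_t=(w_t+c_t)^2,\qquad D_t=1+\sum_{\tau\le t}\Delta_\tau,\qquad G_t=\sqrt{Q_{t-1}+D_t}.$$
Note that $G_t$ is $\mathcal F_{t-1}$-measurable and at least $1$.

*One round.* Let $h=V_t^{-1}S_{t-1}$ and $a=h(x_t)$, both determined by $\mathcal F_{t-1}$. Expanding $\|V_{t-1}^{-1}S_{t-1}-h\|^2_{V_{t-1}}\ge0$ and using (3), we get
$$Q_{t-1}\ge2\langle S_{t-1},h\rangle-\|h\|_{V_{t-1}}^2=\|h\|_{V_t}^2+a^2.$$
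By (5), $Q_t=\|h\|_{V_t}^2+U$ with $U=(2a+w_t^2\xi_t)\xi_t$. Combining these, and applying Cauchy–Schwarz to $a=\langle h,\phi_t\rangle$,
$$Q_t-Q_{t-1}\le U-a^2,\qquad|a|\le w_t\|h\|_{V_t}\le w_tG_t.\tag{6}$$

*The supermartingale.* We have $|2a+w_t^2\xi_t|\le2|a|+w_t\le3w_tG_t$. The hypotheses on $\xi_t$ therefore give
$$|U|\le3G_t,\qquad\mathbb E_{t-1}[U]\le w_tc_t,\qquad\mathbb E_{t-1}[U^2]\le3G_t(2|a|+w_t)c_t.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, and $\ln(1+z)\le z$,
$$3G_t\ln\mathbb E_{t-1}\big[e^{U/(3G_t)}\big]\le\mathbb E_{t-1}[U]+\frac{\mathbb E_{t-1}[U^2]}{3G_t}\le2|a|c_t+2w_tc_t\le a^2+\Delta_t.$$
The term $a^2$ cancels against the one in (6). So $Z_t=(Q_t-Q_{t-1}-\Delta_t)/G_t$ satisfies $\mathbb E_{t-1}[e^{Z_t/3}]\le1$. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{\tau\le t}Z_\tau\le3\ln(1/\delta)\quad\text{for all }t.\tag{7}$$

*Telescoping.* Let $F_t=\sqrt{Q_t+D_t}$. Then $F_t^2=G_t^2+Q_t-Q_{t-1}$ and $G_t^2=F_{t-1}^2+\Delta_t$, so
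$$\begin{aligned}
F_t-F_{t-1}&\overset{(a)}\le\frac{Q_t-Q_{t-1}}{2G_t}+G_t-F_{t-1}
=\frac{Z_t}2+\frac{\Delta_t}{2G_t}+\frac{\Delta_t}{G_t+F_{t-1}}\\
&\overset{(b)}\le\frac{Z_t}2+2\big(\sqrt{D_t}-\sqrt{D_{t-1}}\big).
\end{aligned}$$
Step (a) is concavity of the square root. Step (b) holds because $2G_t$ and $G_t+F_{t-1}$ are both at least $\sqrt{D_t}+\sqrt{D_{t-1}}$. Summing from $F_0=D_0=1$ and using (7),
$$\sqrt{Q_t}\le F_t\le1+\tfrac32\ln(1/\delta)+2\big(\sqrt{D_t}-1\big)\le\tfrac32L+2\sqrt{D_t-1}.\qquad\blacksquare$$

### B.2 Proof of Lemma 1

If $w_t=0$, then $\phi_t=0$, $f(x_t)=0$, and $\hat y_t$ has no effect on the estimates. In such rounds we may take $\hat y_t=0$.

Let $\zeta_t=\mathbb E_{t-1}[\hat y_t]-f(x_t)$ be the truncation bias, and let $\varepsilon_t=v(w_t/b)^\alpha$. The moment bound gives
$$|\zeta_t|\le\mathbb E_{t-1}\big[|y_t|\mathbb 1\{w_t|y_t|>b\}\big]\le\varepsilon_t,\qquad w_t\,\mathbb E_{t-1}[\hat y_t^2]\le w_t^\alpha b^{1-\alpha}v=b\,\varepsilon_t.$$
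So Lemma 2 applies to $\xi_t=(\hat y_t-\mathbb E_{t-1}[\hat y_t])/(2b)$, with $c_t=\varepsilon_t/(4b)$. Write $\|\varepsilon\|=(\sum_{\tau\le t}\varepsilon_\tau^2)^{1/2}$. By the triangle inequality in $\mathbb R^t$ and (5), with probability at least $1-\delta$, for all $t$,
$$2b\|S_t\|_{V_t^{-1}}\le3bL+4b\sqrt{\Gamma_t}+\|\varepsilon\|.\tag{8}$$

By (4), $V_t(\hat\mu_t-f)=2bS_t+\sum_{\tau\le t}\zeta_\tau\phi_\tau-\lambda f$. Take the inner product with $g=V_t^{-1}\phi(x)$, for which $\|g\|_{V_t}=\sigma_t(x)/\sqrt\lambda$. Cauchy–Schwarz and (3) give
$$\begin{aligned}
|\hat\mu_t(x)-f(x)|&=\Big|2b\langle S_t,g\rangle+\sum_{\tau\le t}\zeta_\tau g(x_\tau)-\lambda\langle f,g\rangle\Big|\\
&\le\Big(2b\|S_t\|_{V_t^{-1}}+\|\varepsilon\|+\sqrt\lambda B\Big)\frac{\sigma_t(x)}{\sqrt\lambda}.
\end{aligned}$$
Concavity of $z\mapsto z^\alpha$ and (5) give $\|\varepsilon\|\le vb^{-\alpha}\Gamma_t^{\alpha/2}t^{(1-\alpha)/2}$. Substituting this and (8) completes the proof. $\blacksquare$

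### B.3 Proof of Theorem 1

On the event of Lemma 1, the choice of $x_t$ gives
$$f(x^\star)\le\hat\mu_{t-1}(x_t)+\beta_t\sigma_{t-1}(x_t)\le f(x_t)+2\beta_t\sigma_{t-1}(x_t).$$
The widths $\beta_t$ are nondecreasing, and $\sigma_{t-1}(x_t)\le\sqrt{1+\lambda}\,w_t$ because $k(x,x)\le1$. By Cauchy–Schwarz and (5),
$$R_T\le2\beta_{T+1}\sqrt{2(1+\lambda)T\gamma_T}.\tag{9}$$

*Part (i).* Here $vb^{-\alpha}T^{(1-\alpha)/2}=bL$. If $2\gamma_T\ge1$, then $\beta_{T+1}\le B+9bL\sqrt{2\gamma_T/\lambda}$. The claim follows from (9), since $bL\sqrt T=v^{\frac1{1+\alpha}}L^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}$.

If $2\gamma_T<1$, every algorithm satisfies the bound. Indeed, repeating one query $x$ shows that $\ln(1+Tk(x,x)/\lambda)\le2\gamma_T$, so $Tk(x,x)\le4\lambda\gamma_T$. As $|f(x)|\le B\sqrt{k(x,x)}$, we get $R_T\le4B\sqrt{\lambda T\gamma_T}$.

*Part (ii).* Here $vb^{-\alpha}\bar\gamma^{\alpha/2}T^{(1-\alpha)/2}=b(L+\sqrt{\bar\gamma})$ and $\Gamma_T\le2\bar\gamma$. Hence $\beta_{T+1}\le B+9b(L+\sqrt{\bar\gamma})/\sqrt\lambda$. The claim follows from (9), since
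$$b(L+\sqrt{\bar\gamma})\sqrt T=v^{\frac1{1+\alpha}}(\bar\gamma+L\sqrt{\bar\gamma})^{\frac\alpha{1+\alpha}}T^{\frac1{1+\alpha}}.\qquad\blacksquare$$

## C Two examples concerning ATA-GP-UCB

This appendix is not part of the proof. It explains why we changed the algorithm.

### C.1 Coordinate-wise truncation under adaptive queries

With features in $\mathbb R^m$, ATA-GP-UCB forms at time $T$ the sums
$$\hat r_i=\sum_{\tau\le T}u_{i\tau}y_\tau\mathbb 1\{|u_{i\tau}y_\tau|\le b\},\qquad u_{i\tau}=(V_T^{-1/2}\phi_\tau)_i.$$
Take $\alpha=v=\lambda=1$, $f=0$, $\ell=\ln(2mT/\delta)$ and $b=\ell^{-1/2}$. Lemma 13 of [4] then asserts that $\|\hat r\|_2\le4\sqrt{m\ell}$ with probability at least $1-\delta$.

Its proof treats the noise as centered given all of $x_1,\dots,x_T$, although later queries depend on earlier payoffs. It uses no property of the UCB rule. We show that the asserted inequality fails for some adaptive queries.

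Use the linear kernel on the unit ball of $\mathbb R^m$. Let $N$ be a large power of two, and set $s=40\sqrt N$, $m=4Ns^2$, $T=2m$ and $\delta=1/4$. The payoffs are i.i.d., equal to each of $\pm s$ with probability $1/(2s^2)$ and to $0$ otherwise.

First query the $m$ basis vectors. With probability $1-o(1)$, there are sets $P,J$ of $N$ indices each on which the payoffs were $0$ and $s$, respectively.

The Sylvester–Hadamard matrix of order $N$ has norm $\sqrt N$ and at least $N/2$ entries $+1$ in each row. Replace each $-1$ by $-1-1/N$ to get a matrix $H$ with $\|H\|\le2\sqrt N$. Let $A$ be the symmetric matrix with $P\times J$ block $(b/s)H$, its transpose as the $J\times P$ block, and zeros elsewhere.

Since $\|A\|\le0.05$, the matrix $W=0.64\,I+A$ is positive definite and satisfies $0\preceq W^{-2}-2I\preceq I$. By the spectral theorem, we can choose the last $m$ queries so that their outer products sum to $W^{-2}-2I$. Then $V_T^{-1/2}=W$.

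For $i\in P$, the nonzero products $u_{i\tau}y_\tau$ with $\tau\le m$ are the entries of a row of $bH$. Truncation keeps the positive ones and removes the negative ones, so these rounds contribute at least $Nb/2$ to $\hat r_i$. Given the first $m$ rounds, the contribution of the remaining rounds to $\sum_{i\in P}\hat r_i$ is symmetric. Thus, with probability at least $\frac12-o(1)$,
$$\|\hat r\|_2\ge N^{-1/2}\sum_{i\in P}\hat r_i\ge\tfrac12N^{3/2}b=\Omega\big(m^{3/4}/\sqrt\ell\big),$$
which exceeds $4\sqrt{m\ell}$. Any repair of the lemma must therefore use how the queries or the features are chosen.

### C.2 The Nyström sampling rule for small $\lambda$

Theorem 4 of [4] allows any $\lambda>0$. In round $t$, each past query $x_i$ enters the dictionary independently with probability $\min\{q\tilde\sigma_{t-1}^2(x_i),1\}$. Here $\tilde\mu$ and $\tilde\sigma^2$ denote the approximate posterior mean and variance.

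Take $\alpha=v=B=1$, $\lambda=1/576$, and let $\delta$ and the accuracy parameter both be $1/2$. The prescribed value of $q$ is then $72\ln(8T)$. Put $\kappa=(8q)^{-1/2}$, and consider two noiseless arms $0,1$ with kernel matrix $\mathrm{diag}(1,\kappa^2)$, $f(0)=0$ and $f(1)=\kappa$.

The two arms have embeddings with disjoint supports, so $\tilde\mu(0)=0$, $\tilde\mu(1)\le\kappa$ and $\tilde\sigma(1)\le\kappa$ in every round. After $n$ plays of arm $0$, its variance $\tilde\sigma^2(0)$ is $\lambda/(\lambda+n)$ if it is in the dictionary, and $1$ otherwise.

The confidence width is at least $1$, so arm $1$ is played only when $\tilde\sigma(0)\le2\kappa$. In such a round $\pi=q\tilde\sigma^2(0)\le\frac12$, and arm $0$ drops out of the dictionary with probability
$$(1-\pi)^n\ge e^{-2\pi n}\ge e^{-2q\lambda}=(8T)^{-1/4}.$$
It is then played in the next round. So each pair of consecutive rounds incurs regret at least $\kappa$ with conditional probability at least $(8T)^{-1/4}$.

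Hence $R_T=\Omega(T^{3/4}/\sqrt{\ln T})$ with probability tending to one, whereas (1) gives $\tilde O(\sqrt T)$ because $\gamma_T=O(\ln T)$. This failure comes from a missing factor $1/\lambda$ in the sampling probabilities. Restoring that factor does not address the problem in C.1.
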